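# Attracting cycles and almost everywhere convergence of the optimized Chebyshev method

Claude

*Autonomous unpublished manuscript*

**Keywords:** Newton's method; Chebyshev's method; multipoint iteration; region of accessibility; attraction basin; parameter exclusion

**Abstract.** For the equation $\sin z=1/3$, the parameters $p\in(0,1]$ for which the Ezquerro–Hernández iterations converge to a root from almost every complex starting point form a nowhere dense set of positive measure. Moreover, if a real analytic function $F$ changes sign on every interval of some fixed length and $xF(x)$ is unbounded, the iterations have infinitely many attracting 2-cycles for a residual set of $p$.

## 1. Introduction

The question of which starting points lead Newton's method to a solution goes back to Schröder and Cayley. The best answer one can usually hope for is "almost all". Barna [1] proved this on the real line for polynomials with real and simple zeros.

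When a faster method replaces Newton's, we want to know whether such a property survives. Ezquerro and Hernández [2] removed the second derivative from Chebyshev's method at the price of one more value of $F$. For a scalar equation $F(x)=0$, their third-order iterations are

$$x_{n+1}=T_p(x_n),\qquad T_p(x)=x-\frac{qF(x)+F(x+p\,\delta(x))}{p^2F'(x)},\tag{1}$$

where $\delta=-F/F'$, $p\in(0,1]$ and $q=p^2+p-1$. They examine the region of accessibility, that is, the set of starting points that lead to a solution, on the complex equation

$$\sin z-1/3=0.\tag{2}$$

Their pictures, made with 25 steps, show more failures for (1) than for Newton's method. Semilocal theorems, such as those of [2–4], only concern starting points near a solution and do not tell us whether these failures are permanent.

In this paper, we ask for which $p$ the region of accessibility of (1) for Eq. (2) agrees with that of Newton's method up to a set of area zero. We prove that these $p$ form a nowhere dense set of positive measure.

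For polynomials, extraneous attracting cycles of iterative methods are well known [5,6], and the basins for $p=1$, which is Traub's method, are studied in [7]. The iteration function is then rational and has finitely many attracting cycles. For transcendental equations, Newton's method has been studied from the point of view of area [8] and topology [9]. Iterations (1) behave differently: they evaluate $F$ at a point that tends to infinity as $F'(x)\to0$, and this can create infinitely many critical points near a single zero of $F'$. The generic coexistence of infinitely many attracting cycles was discovered by Newhouse [10] for diffeomorphisms. Astorg, Benini and Fagella [11] prove that stability is dense in natural families of meromorphic maps with finitely many singular values, and they report an unpublished example of Newhouse type with infinitely many singular values. We know of no earlier result of this kind for (1).

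In Section 2, we collect some facts about Eq. (2). In Section 3, we consider any real analytic $F$ that changes sign on every interval of some fixed length and has $xF(x)$ unbounded. We show that (1) has an attracting 2-cycle for an open dense set of $p$, and infinitely many for a residual set.

In Section 4, we return to (2) and prove convergence almost everywhere for small $p$, under a condition on the critical orbits. In Section 5, we show that most small $p$ satisfy this condition. We use the ideas of parameter exclusion and bound periods of Jakobson [12] and Benedicks and Carleson [13], which Pacifico, Rovella and Viana [14] extended to maps with infinitely many critical points. Those works produce chaotic maps, whereas we have to lead every critical orbit to a root.

Finally, in Section 6, we answer the question above and apply the analysis to the pictures of [2].

## 2. Preliminary analysis

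Except in Section 3, $F(x)=\sin x-1/3$ with $x\in\mathbb C$. Modulo $2\pi$, the roots are $x^*=0.3398\ldots$ and $\pi-x^*$. We write

$$Z=\pi/2+\pi\mathbb Z,\qquad \tau=\tan x,\qquad L=\delta\tau,\qquad s=p\delta .$$

Newton's map is $N=x+\delta$, with $N'=L$. The addition formula gives

$$T_p=x+\delta+\frac{\tau(1-\cos s)+s-\sin s}{p^2}.\tag{3}$$

The limit as $p\to0$ is Chebyshev's map,

$$T_0=x+\delta(1+L/2),\qquad T_0'=\delta^2(3\tau^2+1)/2.\tag{4}$$

These maps are holomorphic off $Z$ and commute with $x\mapsto\bar x$, $x\mapsto x+2\pi$ and $x\mapsto\pi-x$. At each point of $Z$, the function $1/\delta$ is a local coordinate and $\tau/\delta$ is holomorphic and non-zero. For large $R$, the set $\{|\delta|>R\}$ consists of small punctured neighbourhoods of these points. On $\{|\delta|\le R\}$, $\tau$ is bounded, so $T_p\to T_0$ and $T_p'\to T_0'$ uniformly.

Next, we define
$$W=\{x\in\mathbb R:\ \sin x\ge\sqrt3/2\ \text{ or }\ \sin x\le-3/4\}.$$
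Each component of $W$ is centred at a point of $Z$, which divides it into two *halves* of length $0.52\ldots$ or $0.72\ldots$

**Lemma 2.1.**

(a) *There is $\eta>0$ such that every point of $B=\{x\in\mathbb C:\operatorname{dist}(x,\mathbb R\setminus W)<\eta\}$ converges to a root under $N$, and under $T_p$ for all small $p\ge0$. Moreover, $T_p(B\cap\mathbb R)\subset\mathbb R\setminus W$ for these $p$.*

(b) *On $W\setminus Z$ we have $L<-1.84$ and $T_0'>5$. If $J_0,J_1,\dots$ are the intervals of a given half that $T_0$ maps onto components of $W$, then $\sum_k(\min_{J_k}T_0')^{-1}<0.46$.*

**Proof.** (a) By symmetry, it suffices to consider $I=[-\arcsin(3/4),\pi/3]$. There $3\sin^2x-\frac13\sin x<2$, which means $L>-2$. By (4), $T_0$ maps $I$ into its interior, and its orbits tend monotonically to $x^*$.

The values of $N$ at the endpoints of $I$ and at its critical points $0,x^*$ are $0.78\ldots$, $-0.01\ldots$, $1/3$ and $x^*$. Hence $N(I)\subset I$. For $x\in I\setminus\{x^*\}$, the correction $\delta$ points towards $x^*$, and $|\delta|<2|x-x^*|$ because $\cos x\ge1/2$. So Newton's method also converges on $I$. The claim follows by compactness, since $x^*$ is attracting.

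(b) On a half, $|\delta|$ and $|\tau|$ increase towards $Z$, and hence so do $-L$ and $T_0'$. At the outer endpoints, $L=-1.845\ldots$ or $L=-13/7$. Thus $T_0'\ge\frac32L^2>5$.

Take a left half, and let $a_k$ be the left endpoint of $J_k$. The left endpoints of consecutive components of $W$ are more than $2.9$ apart. By convexity, $T_0'(a_k)(a_k-a_{k-1})>2.9$ for $k\ge1$. The sum is therefore less than $1/5+0.73/2.9<0.46$. ■

## 3. Attracting cycles of iterations (1)

A cycle is called attracting if its multiplier has modulus less than one. To produce one, we find a critical point of $T_p$ whose image moves a long way as $p$ varies, and then make the next step return to it.

**Theorem 3.1.** *Let $F:\mathbb R\to\mathbb R$ be real analytic. Suppose that $F$ takes both signs on every interval of some length $\ell$ and that $xF(x)$ is unbounded. Then $T_p$ has an attracting 2-cycle for an open dense set of $p\in(0,1]$, and infinitely many for a residual set of $p$.*

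**Proof.** Having an attracting 2-cycle of diameter greater than a given number is an open condition on $p$. By Baire's theorem, it suffices to find such cycles of arbitrarily large diameter with $p$ in any given compact interval $P\subset(0,1]$ on which $q\ne0$. We call the components of $\{F\neq0\}$ *humps*. Their lengths are at most $\ell$.

Firstly, we construct a path of critical points. Let $\zeta$ maximize $|F|$ on some hump. Then $\delta$ has a pole at $\zeta$ and changes sign there. For large $|z|$, the equation $x+p\delta(x)=z$ has an analytic solution $x(z,p)$, with $x\to\zeta$ and $0\ne\partial_zx\to0$ as $|z|\to\infty$, uniformly on $P$. Put

$$\Theta(z,p)=T_p(x(z,p))=x+\frac{z-x}{p^3}\Big(q+\frac{F(z)}{F(x)}\Big).$$

Since $(z-x)F'(x)/F(x)=-p$, differentiation gives

$$\partial_z\Theta=\frac{(z-x)F'(z)}{p^3F(x)}+O(1+|F(z)|).\tag{5}$$

Choose points $z_n$ that maximize $|F|$ on their humps, with $|z_nF(z_n)|\to\infty$, and let $r_n=F(z_n)/F(\zeta)$. Passing to a subsequence, $(1,r_n)/(1+|r_n|)\to(\alpha,\beta)\neq(0,0)$. The function $\varphi(p)=(\alpha q+\beta)/p^3$ is not constant on $P$.

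Fix a small $\varepsilon>0$. By the mean value theorem, there are $a_n<z_n<b_n$ such that $|F|\ge(1-\varepsilon)|F(z_n)|$ on $[a_n,b_n]$, while $F'(a_n)$ and $F'(b_n)$ have opposite signs and modulus at least $\varepsilon|F(z_n)|/\ell$. By (5), for large $n$, $\partial_z\Theta$ has opposite signs on the sides $z=a_n$ and $z=b_n$ of $[a_n,b_n]\times P$.

The zero set of $\partial_z\Theta$ therefore has a component joining the other two sides. Being semianalytic, this component contains a path joining them. Along the path, $T_p'(x)=0$ and

$$y:=T_p(x)=z_n(1+|r_n|)\big(\varphi(p)+O(\varepsilon)+o(1)\big).$$

If $\varepsilon$ is small enough, $y$ sweeps an interval whose length tends to infinity with $n$. In particular, it crosses a hump $H$ as far from the origin as we wish.

Secondly, we close the cycle. On $H$, the function $F'/F$ runs from $+\infty$ to $-\infty$. So there is an interval $K\subset H$, with endpoints $y_0$ and $y_1$, such that $F'$ vanishes on $K$ exactly at $y_0$, $|\delta(y_1)|=1$, and $q\,\delta(y)\,y<0$ on $K\setminus\{y_0\}$. Take a subpath along which $y$ travels in $K$ from $y_1$ until it first reaches $y_0$.

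The point $y+p\delta(y)$ then moves continuously to infinity. It meets a zero of $F$ with $|p\delta(y)|\le1+2\ell$, and other zeros with $|\delta(y)|$ arbitrarily large. At all of these,
$$T_p(y)=y+q\,\delta(y)/p^2.$$
Hence $T_p(y)-x$ has the sign of $y$ in the first case and the opposite sign in the second. It vanishes somewhere in between, and there $\{x,y\}$ is a 2-cycle with multiplier zero. ■

The theorem applies to every analytic periodic function that changes sign, and to the Bessel functions of integer order. For periodic functions we can also fix $p$ and vary the equation. This includes the values $p=1$ and $p=(\sqrt5-1)/2$ used in [2].

**Theorem 3.2.** *Let $f$ be real analytic, periodic and non-constant, and fix $p\in(0,1]$. Then the map $T_p$ for $F=f-\gamma$ has an attracting 2-cycle for an open dense set of $\gamma\in(\min f,\max f)$, and infinitely many for a residual set.*

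**Proof.** We repeat the previous proof with $\gamma$ as the parameter. Take for $\zeta$ a maximum point of $f$, and for $z_n$ distant minimum points. The first part is unchanged, with the non-constant function
$$\varphi(\gamma)=\frac1{p^3}\Big(q+\frac{\min f-\gamma}{\max f-\gamma}\Big).$$

In the second part, let $K$ be a one-sided neighbourhood, of small fixed length, of a distant maximum point $y_0$, chosen so that $\delta(y)y<0$. By periodicity, $T_p(y_1)-y_1$ is uniformly bounded. As $y\to y_0$, the point $y+p\delta(y)$ passes through maximum points of $f$. There $T_p(y)=y+\lambda\delta(y)$ with $\lambda\ge(q+1)/p^2>1$. So $T_p(y)-x$ again changes sign. ■

## 4. Convergence analysis of iterations (1) for small $p$

We return to Eq. (2). In this section and the next, $h$ is sufficiently small, $p\in[h,2h]$ and $T=T_p$. The constants implied by $\lesssim$, $\asymp$ and $O$ are absolute.

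### 4.1. Critical points

Differentiating (3), we obtain $T'=L^2(g(s)+e)$, where

$$g(s)=\frac{s\sin s+1-\cos s}{s^2},\qquad e=\frac1L\Big(1-\frac{\sin s}{s}\Big)+\frac{1-\cos s}{s^2}\Big(\frac{1-p}{\tau^2}+\frac{p\delta}{\tau}\Big).$$

We have $g(0)=3/2$ and $s^2g=2\sin\frac s2\,(s\cos\frac s2+\sin\frac s2)$. Since $\operatorname{Im}\tan(s/2)$ has the sign of $\operatorname{Im}s$, the zeros of $g$ are real. They are simple, and we label them $\sigma_k$, $k\in\mathbb Z\setminus\{0\}$. For even $k$, $\sigma_k=k\pi$. For odd $k$, $\sigma_k=k\pi+O(1/|k|)$ and $\cos\sigma_k<-1/2$.

Fix a large $R_0$, decrease $\eta$ if necessary, and let
$$\mathcal N=\big(\{\operatorname{dist}(x,W)<\eta\}\cup\{|\delta|>R_0\}\big)\setminus Z .$$
We use indices $i=(\zeta,k)$, with $\zeta=\pm\pi/2$ and $k\ne0$, and put $k_i=|k|$ and $U_i=k_i/h$. Note that $\sum_iU_i^{-a}=O(h^a)$ for each fixed $a>1$.

**Lemma 4.1.**

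(a) *Modulo $2\pi$, the critical points of $T$ in $\mathcal N$ are real points $c_i(p)$ near $\zeta$, one for each $i=(\zeta,k)$. They satisfy $s(c_i)=\sigma_k+O(h/k_i)$ and $|c_i'(p)|\lesssim1$.*

(b) *Let $\omega(x)$ be the smaller of $1$ and the distance from $s(x)$ to the numbers $s(c_i)$ belonging to the nearest point of $Z$. Then, on $\mathcal N$,*
$$|T'|\asymp|\delta|^5\,d\,e^{|\operatorname{Im}s|},\qquad\text{where}\quad d=\frac{\omega}{|\delta|(1+|s|)}.$$

(c) *Let $x\in W\setminus Z$ or $|\delta(x)|>2R_0$. If $t=(|\tilde x-x|+|\tilde p-p|/h)/d(x)$ is less than a small absolute constant, then $|\delta|$ and $d$ change by bounded factors from $(x,p)$ to $(\tilde x,\tilde p)$, and $T_{\tilde p}'(\tilde x)/T_p'(x)=1+O(t)$.*

(d) *For real $x\in\mathcal N$, we have $|\partial_pT|\lesssim|T'|/h+|\delta|/h^3$, and the last term can be omitted if $|s|\le1$. The critical values $v_i(p)=T(c_i)$ satisfy $|v_i'|\asymp k_ih^{-3}$ for even $k$ and $|v_i'|\asymp k_ih^{-4}$ for odd $k$.*

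**Proof.** For (a)–(c) we allow small complex $p$. Where $|\delta|\le R_0$ in $\mathcal N$, both sides of (b) are $\asymp1$. Where $|\delta|>R_0$ and $|s|\le1$, we have $|g|\asymp1$ and $|e|\lesssim R_0^{-2}+|p|$, which gives (b) there.

For $|s|\ge1$ near $\zeta$, the function $e$ is holomorphic in $(s,p)$, also at $p=0$. Since $sg=\sin s+(1-\cos s)/s$,
$$|sg|\asymp\min\{1,\operatorname{dist}(s,\{\sigma_k\})\}\,e^{|\operatorname{Im}s|},\qquad |se|\lesssim|p|\,e^{|\operatorname{Im}s|}/|s|.$$
By Rouché's theorem, $g+e$ has one simple zero $s_k(p)=\sigma_k+O(|p|/|k|)$ for each $k$, and no others. This zero is real for real $p$, by symmetry, and $s_k'(p)=O(1/|k|)$ by Cauchy's estimate. As $1/\delta(c_i)=p/s_k(p)$, (a) follows.

The same bounds give (b) outside the discs $|s-\sigma_k|\le1$. Inside them, apply the maximum principle to $s(g+e)/(s-s_k)$ and its reciprocal.

In (c), $|\delta'|\lesssim|\delta|^2$ shows that $\delta$ changes by $O(t|\delta|)$, and that $s$ and the $s_k$ change by $O(t\omega)$. So $d$, and by (b) also $|T'|$, change by bounded factors. Cauchy's estimate gives the last assertion.

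For (d), differentiation of (3) gives

$$\partial_pT=\frac{\delta\,T'}{p(L-1)}-\frac1{p^3}\Big[\Big(2\tau+\frac{\delta(1+\tau^2)}{L-1}\Big)(1-\cos s)+2(s-\sin s)+\frac{psL}{L-1}\Big].$$

The bracket is $O(|\delta|)$. If $|s|\le1$, it is $O(p^2|\delta|^3)$, while $|T'|\asymp\delta^4$. At $c_i$ we have $v_i'=\partial_pT$, and the coefficient of $1-\cos s$ is $3\tau(1+o(1))$ as $h\to0$. For odd $k$, this term dominates and has modulus $\asymp k_i/h$. For even $k$, it is $O(h)$ and the term $2s$ dominates. ■

Near $\zeta$, where $|s|\ge1$ and $\sigma_k$ is the zero of $g$ nearest to $s$, at distance $O(1)$, the lemma gives

$$|\delta|\asymp U_i,\qquad d\asymp|x-c_i|,\qquad|T'|\asymp U_i^5|x-c_i|.\tag{6}$$

We define the *critical discs* $D_i=\{|x-c_i|<U_i^{-3.5}\}$, modulo $2\pi$. In $\mathcal N$ outside them, $|T'|\gtrsim|\delta|^{1.5}$. Together with Lemmas 2.1(b) and 4.1(d), this yields

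$$|T'|\ge5,\qquad|\partial_pT|\lesssim h^{-2.5}|T'|\qquad\text{on }W\setminus\Big(Z\cup\bigcup D_i\Big).\tag{7}$$

### 4.2. Orbits that pass near a critical point

Fix $i$, and write $U=U_i$, $w_m=T^m(v_i)$ and $A_m=|(T^m)'(v_i)|$. We say that $p$ is *$i$-good* if there is $n_i\le U^{0.1}$ such that

$$w_{n_i}\notin W,\qquad\text{and}\qquad w_m\in W\setminus Z,\quad d(w_m)\ge U^{-2.1}\quad(0\le m<n_i).$$

We say that $p$ is *good* if it is $i$-good for all $i$. Since $1/h\le U$, the bound on $d$ implies

$$|\delta(w_m)|\le U^{1.55},\qquad|T'(w_m)|\le U^7\qquad(m<n_i).\tag{8}$$

Suppose that $p$ is $i$-good. We divide $D_i\setminus\{c_i\}$ into *rings* $\xi/2\le|x-c_i|<\xi$, where $\xi=2^{-l}U^{-3.5}$ and $l\ge0$. For each ring, let $b$ be the least $m\le n_i$ such that
$$U^5\xi^2A_m>U^{-2.25}.$$
If there is no such $m$, we call the ring *absorbed* and put $b=n_i$.

**Lemma 4.2.** *For $|x-c_i|\le2\xi$ and $m\le b$,*
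$$|T^{m+1}(x)-w_m|\lesssim U^5\xi^2A_m,\qquad|(T^m)'(T(x))|\asymp A_m.$$
*If the ring is absorbed, then $T^{b+1}(x)\in B$. Otherwise, for $\xi/4\le|x-c_i|\le2\xi$,*
$$|(T^{b+1})'(x)|\asymp U^5\xi A_b\ge2^lU^{1.25}.\tag{9}$$

**Proof.** By (6), $T(x)$ lies in a disc of radius $CU^5\xi^2$ about $v_i$. We show by induction that $|(T^m)'|/A_m\in[1/2,2]$ on this disc for $m\le b$.

If this holds up to some $m<b$, the images of the disc up to time $m$ lie within $2CU^{-2.25}$ of $w_0,\dots,w_m$, respectively. By Lemma 4.1(c), the quotient at time $m+1$ is a product of at most $U^{0.1}$ factors $1+O(U^{-0.15})$. It is therefore $1+O(U^{-0.05})$, which closes the induction. The remaining statements follow from (6) and the definition of $b$. ■

**Lemma 4.3.** *If $p$ is $i'$-good whenever $U_{i'}\le U_i$, then $A_m\ge U_i^{-2.1}$ for $m\le n_i$.*

**Proof.** We use induction on $k_i$. Before time $n_i$, the orbit of $v_i$ can enter $D_{i'}$ only if $U_{i'}^{-3.5}\gtrsim U_i^{-2.1}$, which forces $k_{i'}<k_i$.

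Split its first $m$ steps into single steps outside the critical discs and blocks of $b+1$ steps that begin in a ring. By (7) and (9), each contributes a factor at least $1$ to $A_m$, except for a block that is absorbed or is cut short at time $m$. By Lemma 2.1(a), there is at most one such block. If it begins in $D_{i'}$, then (6), Lemma 4.2 and the induction hypothesis show that its factor is $\gtrsim U_{i'}^5U_i^{-2.1}U_{i'}^{-2.1}$. This exceeds $U_i^{-2.1}$ for small $h$. ■

### 4.3. Convergence almost everywhere

We first treat orbits that do not approach the real axis, by adapting a density argument that is standard for rational maps [15, Chapter 3].

**Lemma 4.4.** *Let $G=N$, or $G=T_p$ with $p\ge0$ small. Almost every orbit $(x_n)$ of $G$ either converges to a root or satisfies $\operatorname{Im}x_n\to0$.*

**Proof.** Let $\Delta(r)$ be the union of the closed discs of radius $r$ about the roots. On $\Delta(0.1)$ we have $|\delta|<0.12$ and $|\tau|<0.5$, so $|G'|<1/4$. Thus $\Delta(0.1)$ is mapped into $\Delta(0.05)$ and lies in the open set $\mathcal A$ of points that converge to a root.

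All critical values lie in $\mathbb R\cup\Delta(0.05)$. Indeed, the critical points of $N$ are real. The non-real critical points of $T_0$ satisfy $\tau^2=-1/3$. Up to symmetry there is one, $0.6584\ldots\mathrm i$, and its image $0.3628\ldots+0.0062\ldots\mathrm i$ is within $0.03$ of $x^*$. The critical points of $T_p$ with $|\delta|\le R_0$ are close to those of $T_0$, since $T_0'\to1$ as $|\operatorname{Im}x|\to\infty$. The others are real by Lemma 4.1.

There are no finite asymptotic values. The function $G(x)-x$ is bounded on the boundaries of the squares $|\operatorname{Re}x|,|\operatorname{Im}x|\le k\pi$. At the points of $Z$, the maps $N$ and $T_0$ have poles. For small $p>0$, (3) shows that $T_p\to\infty$ on the curves $|s|=(k+\frac12)\pi$ that shrink around these points. In particular the singularities are not removable, so $Z\subset\overline{\mathcal A}$.

Consequently, $G$ is a covering over $\Omega=\mathbb C\setminus(\mathbb R\cup\Delta(0.05))$, and $G^{-1}(\Omega)\subset\Omega'=\mathbb C\setminus(\mathbb R\cup\Delta(0.1))$. So $G$ expands the hyperbolic metric of $\Omega$ by at least the quotient of densities $\rho_{\Omega'}/\rho_\Omega>1$.

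Only countably many orbits hit $Z$. Suppose that the set $E$ of the other points violating the lemma has positive area, and let $x_0\in E$ be a density point. For large $|\operatorname{Im}x|$, one step reduces $|\operatorname{Im}x|$ by an amount between $1/2$ and $2$. Hence some subsequence $x_{n_k}-2\pi m_k$, with $m_k\in\mathbb Z$, tends to a non-real point $y$. As $y\notin\mathcal A$, we have $y\in\Omega'$, and the expansion gives $|(G^{n_k})'(x_0)|\to\infty$.

Pull back a small disc about $y$ along the orbit. By Koebe's distortion theorem and the invariance of $E$, the set $E$ has full measure in this disc. The disc therefore misses $\mathcal A$, and so does a neighbourhood of $x_0$. On that neighbourhood all iterates are defined, because $Z\subset\overline{\mathcal A}$, and the maps $G^{n_k}-2\pi m_k$ omit $\Delta(0.1)$. They are bounded at $x_0$, so Montel's theorem bounds their derivatives there. This is a contradiction. ■

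**Theorem 4.5.** *For Eq. (2), Newton's method, Chebyshev's method and iterations (1) with a good $p\in[h,2h]$, $h$ small, converge to a root from almost every point of $\mathbb C$.*

**Proof.** Fix a large $R$ and then a small $\eta_1<\eta$. Let $E$ be the set of points whose orbits are defined, stay in $|\operatorname{Im}x|<\eta_1$ and do not converge to a root. By Lemma 4.4, it suffices to show that $E$ has area zero, since preimages of null sets are null. By Lemma 2.1(a), $\operatorname{Re}x\in W$ on $E$.

For Newton's method, $N'<-1.84$ on $W\setminus Z$ and the poles are simple. So $|\operatorname{Im}N(x)|\ge\frac32|\operatorname{Im}x|$ on $E$, and $E\subset\mathbb R$.

For a good $p$, the set $E$ misses the points $c_i$ and the absorbed rings. Define $S:E\to E$ by $S=T^{b+1}$ on each remaining ring and $S=T$ elsewhere. Working modulo $2\pi$, we have

$$\operatorname{area}(E)=\int_E\ \sum_{x\in E,\ S(x)=w}|S'(x)|^{-2}\,dA(w).\tag{10}$$

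The points of $E$ with $|\delta|\le R$ lie in thin neighbourhoods of four compact intervals, on each of which $T$ is injective and close to $T_0$. By Lemma 2.1(b), they contribute less than $4\cdot0.46/5<0.4$ to the sum.

We cover the rest of $E$ with discs of radius a small fixed multiple of $d$. By Lemma 4.1(c), or by (9) and Cauchy's estimate, the relevant iterate is injective on each disc, and the modulus of its derivative is comparable to some $\lambda\ge1$. The image has diameter $O(\lambda)$, so it contains $O(\lambda)$ translates of $w$. The disc thus contributes $O(1/\lambda)$. A bounded number of discs suffices for each of the following sets:

- a dyadic range of $|\delta|>R$ with $|s|\le1$, where $\lambda\asymp|\delta|^4$;
- the part of a unit square of the $s$-plane with $|s|\ge1$ and $\omega=1$, where $\lambda\asymp h^{-4}|s|^3e^{|\operatorname{Im}s|}$;
- a dyadic annulus $|x-c_i|\asymp2^lU_i^{-3.5}$, $l\in\mathbb Z$, with $\omega<1$, where $\lambda\gtrsim2^{|l|}U_i^{1.25}$ by (6) and (9).

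Their total contribution is $O(R^{-4}+h^{1.25})$. The sum in (10) is then at most $1/2$, so $E$ has area zero. For $T_0$ the proof is the same, with $s=0$ and only the first kind of set. ■

## 5. Measure of the set of good parameters

We now show that each critical value moves so fast with $p$ that only a small proportion of the parameters must be discarded on its account.

Fix an index $j$. Let $P_j$ be the set of $p\in[h,2h]$ that are $i$-good whenever $U_i\le U_j^{1/2}$. By Lemma 4.1(d), $|v_j'|\ge V:=\kappa k_jh^{-3}$ for an absolute $\kappa>0$.

A *fast curve* is a $C^1$ function $X(p)$, defined on a subinterval of $[h,2h]$, with values in one component of $W$ and with $|X'|\ge V$. The *$X$-length* of a set of parameters is the measure of its image under $X$. By Lemma 4.1(a), $(X-c_i)'=X'(1+o(1))$. The functions $\delta(X)$ and $s=p\delta(X)$ are monotone on each side of $Z$.

We say that $p$ is *lost* on $X$ in any of the following cases:

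- **[I]** $X\in Z$ or $d(X)<U_j^{-2.1}$;
- **[II]** $X\in D_i$ for some $i$ with $U_i>U_j^{1/2}$;
- **[III]** $|X-c_i|<U_i^{-1.2}/k_j$ for some $i$ with $k_j\le\exp(U_i^{0.15})$.

In case [I], either $X$ is within $O(U_j^{-1.05})$ of $Z$, or it is within $O(U_j^{-2.1})$ of one of $O(U_j^{1.05})$ critical points. Case [II] has $X$-length $O(U_j^{-1.25})$. So the lost parameters have $X$-length $O(\varepsilon_j)$, where

$$\varepsilon_j=U_j^{-1.05}+\frac1{k_j}\sum_{i:\ k_j\le\exp(U_i^{0.15})}U_i^{-1.2}.$$

Exchanging the order of summation, we obtain

$$\sum_j\varepsilon_j\lesssim\sum_iU_i^{-1.05}\lesssim h^{1.05}.\tag{11}$$

The next lemma shows that a fast curve regains its speed after passing through a ring.

**Lemma 5.1.** *Let $Q$ be an interval on which a fast curve $X$ stays in one ring of $D_i$. Suppose that some $p_0\in Q\cap P_j$ is not lost and that the ring is not absorbed for $p_0$. Take $b$, $w_m$ and $A_m$ at $p_0$, and put $y_m(p)=T_p^{m+1}(X(p))$. Then, throughout $Q$,*
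$$|y_b'|\asymp U_i^5\xi A_b\,|X'|,\qquad d(y_m)\gtrsim U_i^{-2.1}\quad(m<b).$$

**Proof.** Write $U=U_i$. Since [II] fails at $p_0$, Lemmas 4.2 and 4.3 apply there. We first observe that $\xi\ge U^{-1.2}/k_j$. Otherwise, since [III] fails, we would have $\xi<\exp(-U^{0.15})$. By (8), $A_m\le U^{7U^{0.1}}$, and the ring would be absorbed. Consequently,

$$|T_p'(X)X'|\asymp U^5\xi\,|X'|\gtrsim U^{3.8}h^{-3}.\tag{12}$$

We prove by induction on $m\le b$, with constants independent of $m$, that

$$\tfrac12\le\frac{|(T_p^m)'(y_0)|}{A_m}\le2,\qquad|y_m'|\asymp U^5\xi A_m|X'|,\qquad|y_m-w_m|\lesssim U^5\xi^2A_m.\tag{13}$$

Assume (13) for all $l<m$. Then $|y_l-w_l|\lesssim U^{-2.25}$ for these $l$, and also $|p-p_0|/h\lesssim\xi\le U^{-2.25}$. As in Lemma 4.2, Lemma 4.1(c) gives the first relation. It also gives $d(y_l)\gtrsim U^{-2.1}$ and $|\delta(y_l)|\lesssim U^{1.55}$. By the chain rule,

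$$y_m'=(T_p^m)'(y_0)\Big[T_p'(X)X'+\partial_pT(X)+\sum_{l<m}\frac{\partial_pT(y_l)}{(T_p^{l+1})'(y_0)}\Big].$$

By Lemmas 4.1(d) and 4.3, the sum is $O(U^{0.1+2.1+1.55}h^{-3})=O(U^{3.75}h^{-3})$, and $|\partial_pT(X)|\lesssim|T_p'(X)|/h+U/h^3$. By (12) and $|X'|\ge V$, both are negligible compared with the first term. This proves the second relation.

Since $Q$ has $X$-length $O(\xi)$, integration from $p_0$ and Lemma 4.2 give the third. ■

Next, we cut the domain of $X$ into *pieces*. Two pieces correspond to $|\delta|\le R$, with $R$ large. The part with $|\delta|>R$ and $|s|\le1$ is cut into dyadic ranges of $|\delta|$. The part with $|s|\ge1$ is cut at the midpoints of consecutive $\sigma_k$, and then, around the corresponding $c_i$, where $|X-c_i|=2^lU_i^{-3.5}$, $l\in\mathbb Z$.

On a piece outside the critical discs we put $Y=T_p(X)$. By (7),
$$Y'=T_p'(X)X'\,(1+O(h^{1/2})).$$
On a piece in a ring that satisfies the hypotheses of Lemma 5.1, we put $Y=y_b$. The other pieces are not continued: each parameter of $P_j$ in them is either lost or has $X(p)$ in an absorbed ring.

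On each continued piece, $Y$ is monotone. Its restrictions to the preimages of the components of $W$ are the *children* of $X$. To each child we attach the number $\mu=\inf|Y'/X'|$.

**Lemma 5.2.** *If $R$ is large and then $h$ is small, the children of every fast curve satisfy $\sum1/\mu\le0.95$. In particular, they are fast curves.*

**Proof.** On the two pieces with $|\delta|\le R$, we have $Y=T_0(X)+o(1)$ and $Y'/X'=T_0'(X)+o(1)$ as $h\to0$. The number of their children is bounded in terms of $R$. By Lemma 2.1(b), these children contribute less than $0.92$.

On any other continued piece, $|Y'/X'|$ is comparable to a constant $\lambda$. If its $X$-length is $a$, the piece has $O(1+\lambda a)$ children, which contribute $O(1/\lambda+a)$. The lengths $a$ add up to $O(1/R)$. By (6), (9) and Lemma 5.1, we have $\lambda\asymp\delta^4$ on the dyadic ranges of $|\delta|$ and $\lambda\gtrsim2^{|l|}U_i^{1.25}$ around $c_i$. The total contribution of these pieces is $O(1/R+h^{1.25})$. ■

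**Theorem 5.3.** *The parameters in $[h,2h]$ that are not good have measure $O(h^{2.05})$.*

**Proof.** Start from a fast curve $X$ and form its successive generations of children. By Lemma 5.2, the domains of generation $n$ have total $X$-length $O(0.95^n)$. The parameters lost in that generation have $X$-length $O(0.95^n\varepsilon_j)$.

Let $n^*=\lceil40\log U_j\rceil$. Discard the parameters that are lost before generation $n^*$ and those that reach it. Their $X$-length is $O(\varepsilon_j)$.

Consider any other $p\in P_j$ in the domain of $X$. In some generation before $n^*$, the orbit of $X(p)$ leaves $W$ or enters an absorbed ring. In the latter case it then leaves $W$, by Lemmas 4.2 and 2.1(a). Each generation, including the last, takes at most $U_j^{0.05}+2$ steps. So the orbit leaves $W$ within $U_j^{0.1}$ steps.

Until then, $d\ge U_j^{-2.1}$ along the orbit. At the start of a generation this holds because [I] fails. At the other times, Lemmas 4.1(c), 4.2 and 5.1 give $d\gtrsim U_i^{-2.1}$ with $U_i\le U_j^{1/2}$.

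We apply this to $v_j$. By Lemma 4.1(d), $|v_j'|$ is comparable on $[h,2h]$ to a constant $M\ge h^{-3}$. So the part of $v_j$ that lies in $W$ consists of $O(hM)$ fast curves, and on each of them we discard parameters of measure $O(\varepsilon_j/M)$. If $v_j(p)\notin W$, then $p$ is $j$-good with $n_j=0$. Hence the parameters of $P_j$ that are not $j$-good have measure $O(h\varepsilon_j)$.

Finally, a parameter that is not good fails for some $j$ with $U_j$ minimal, and then it belongs to $P_j$. The theorem follows from (11). ■

## 6. Application to the region of accessibility

By Theorem 4.5, the regions of accessibility of Newton's and Chebyshev's methods for Eq. (2) have full measure in the plane. We can now answer the question of the Introduction.

**Theorem 6.1.** *Let $\mathcal G$ be the set of $p\in(0,1]$ for which iterations (1) converge to a solution of $\sin z=1/3$ from almost every complex starting point. Then $\mathcal G$ is nowhere dense, and $(0,t]\setminus\mathcal G$ has measure $O(t^2)$ as $t\to0$. In particular, $\mathcal G$ has positive measure.*

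**Proof.** An attracting real 2-cycle attracts an open subset of $\mathbb C$. So, by Theorem 3.1, $\mathcal G$ misses an open dense set. The estimate follows from Theorems 4.5 and 5.3, applied with $h=t/2,t/4,\dots$ ■

Even for $p\in\mathcal G$, the set of points that a picture marks as failures shrinks very slowly as the number of steps grows.

**Theorem 6.2.** *For Eq. (2) and each $p\in(0,1]$, there is $\kappa_p>0$ with the following property. In any neighbourhood of $\pi/2$ and for all large $n$, the starting points with $|\operatorname{Im}x_m|\ge1$ for $m=1,\dots,n$ have area at least $\kappa_p/\log^2n$.*

**Proof.** By (3), $|T_p(x)-x|\le C_p$ when $|\operatorname{Im}x|\ge1$. It therefore suffices that $|\operatorname{Im}x_1|\ge C_pn+1$.

Put $t=\log n$ and consider the points near $\pi/2$ with $|\operatorname{Re}s|\le t\le\operatorname{Im}s\le2t$. Since $\tau/\delta\to-3/2$ at $\pi/2$, formula (3) gives
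$$T_p(x)-x=\frac{3}{4p^3}\,s\,e^{-\mathrm is}\,(1+o(1)).$$
The modulus is at least a constant times $n\log n$, and the argument is $\arg s-\operatorname{Re}s+o(1)$. The sine of this argument has modulus at least $1/2$ on more than half of the rectangle, and there the required inequality holds for large $n$. The rectangle has area $2t^2$, and $|dx/ds|$ is comparable to $p/t^2$ on it. ■

**Remark 1.** The argument of Section 5 needs $p$ to be very small, and we have not estimated how small. We do not decide whether $1$ or $(\sqrt5-1)/2$ belongs to $\mathcal G$. For these two values, Theorems 3.1 and 3.2 show that an arbitrarily small change of $p$, or of the constant $1/3$, can produce infinitely many attracting cycles.

## References

[1] B. Barna, Über die Divergenzpunkte des Newtonschen Verfahrens zur Bestimmung von Wurzeln algebraischer Gleichungen I–III, Publ. Math. Debrecen 3 (1953) 109–118; 4 (1956) 384–397; 8 (1961) 193–207.

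[2] J.A. Ezquerro, M.A. Hernández, An optimization of Chebyshev's method, J. Complexity 25 (2009) 343–361.

[3] J.A. Ezquerro, M.A. Hernández, An improvement of the region of accessibility of Chebyshev's method from Newton's method, Math. Comp. 78 (2009) 1613–1627.

[4] I.K. Argyros, J.A. Ezquerro, J.M. Gutiérrez, M.A. Hernández, S. Hilout, On the semilocal convergence of efficient Chebyshev–Secant-type methods, J. Comput. Appl. Math. 235 (2011) 3195–3206.

[5] C. McMullen, Families of rational maps and iterative root-finding algorithms, Ann. of Math. 125 (1987) 467–493.

[6] E.R. Vrscay, W.J. Gilbert, Extraneous fixed points, basin boundaries and chaotic dynamics for Schröder and König rational iteration functions, Numer. Math. 52 (1988) 1–16.

[7] J. Canela, V. Evdoridou, A. Garijo, X. Jarque, On the basins of attraction of a one-dimensional family of root finding algorithms: from Newton to Traub, Math. Z. 303 (2023).

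[8] M. Wolff, A class of Newton maps with Julia sets of Lebesgue measure zero, Math. Z. 301 (2022).

[9] M.B. Ahamed, S. Chakraborty, Local connectivity of Julia sets of Newton maps of trigonometric and hyperbolic functions, arXiv:2611.26654.

[10] S. Newhouse, Diffeomorphisms with infinitely many sinks, Topology 13 (1974) 9–18.

[11] M. Astorg, A.M. Benini, N. Fagella, Bifurcation loci of families of finite type meromorphic maps, arXiv:2107.02663.

[12] M.V. Jakobson, Absolutely continuous invariant measures for one-parameter families of one-dimensional maps, Comm. Math. Phys. 81 (1981) 39–88.

[13] M. Benedicks, L. Carleson, On iterations of $1-ax^2$ on $(-1,1)$, Ann. of Math. 122 (1985) 1–25.

[14] M.J. Pacifico, A. Rovella, M. Viana, Infinite-modal maps with global chaotic behavior, Ann. of Math. 148 (1998) 441–484.

[15] C. McMullen, Complex Dynamics and Renormalization, Princeton University Press, Princeton, 1994.
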